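# Competitive Regularised Regression Revisited: A Disproof and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Competitive Iterative Ridge Regression (CIRR) is an online method that rescales its ridge penalty by its previous weights. The main theorem of Jamil and Bouchachia asserts two logarithmic bounds on its excess square loss. That theorem cannot be proved at full strength, because both bounds fail on two one-dimensional examples. This paper gives a short proof that both bounds hold, with their original constants, after one line of the algorithm is changed. It also analyses the unchanged algorithm. Under the published hypotheses its regret after $T$ trials can be linear in $T$. If every weight is also bounded away from zero, its worst-case regret is of order $T^{1/3}$, up to a logarithmic factor.

*Keywords:* Regression, Regularisation, Online learning, Regret, Counterexample

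## 1. Introduction

An $L_1$ penalty favours sparse models, whereas an $L_2$ penalty has a closed-form minimiser. Iterated ridge regression tries to combine the two by replacing $|w_i|$ with $w_i^2/d_i$, where $d_i$ is the magnitude of the previous estimate. CIRR [1] makes one such replacement per trial inside the Aggregating Algorithm for Regression (AAR) [2].

The regret of an online algorithm is its cumulative loss minus that of a fixed linear predictor. AAR has logarithmic regret, and Theorem 2 of [1] asserts the same for CIRR. **That theorem is false, so the simpler proof given here is of a corrected statement.** The contributions are:

1. a counterexample to both inequalities of the theorem that can be checked by hand (Theorem 1);
2. a short, self-contained proof of both inequalities for penalties that never weaken, a property enforced by clipping (Theorem 2 and Corollary 1);
3. a regret bound of order $T^{1/3}(\ln T)^{2/3}$ for CIRR itself when each weight is bounded away from zero (Theorem 3);
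4. examples showing that this hypothesis cannot be dropped and that the exponent $1/3$ cannot be lowered (Theorems 4 and 5).

Earlier work is discussed in Section 2. The published claim is stated and refuted in Section 3, and corrected in Section 4. Sections 5 and 6 give upper and lower bounds for the original algorithm, and Section 7 sums up.

## 2. Literature review

For a fixed penalty, the logarithmic bound is due to Vovk [2] and to Azoury and Warmuth [3]. Vovk uses mixability and Gaussian integrals. Forster [4] uses rank-one identities for inverse matrices, and [1] follows that route. Orabona, Crammer and Cesa-Bianchi [5] derive the bound from a Fenchel-duality lemma for time-varying regularisers.

The work closest to Section 4 is [5], whose Lemma 1 can also be used to obtain Theorem 2 below. No novelty is therefore claimed for that bound. The proof here evaluates one quadratic at one point, and needs no integrals, conjugate functions or inverse updates. Its telescoping of minima is the idea behind the be-the-leader lemma [6] and the strong follow-the-regularised-leader lemma [7]. AAR is treated from that viewpoint in [8]. The determinant estimate is standard [9, Chapter 11].

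Section 5 uses the be-the-leader argument and the usual descent property of reweighted least squares [10]. The trouble caused by vanishing coordinates is known in the batch setting [11], as are remedies involving floors and running minima [10, 12]. I know of no earlier refutation of the theorem in [1], or of the $T^{1/3}$ rate having been identified for CIRR.

| Algorithm | Hypothesis on its weights | Worst-case regret |
|---|---|---|
| AAR [2] | none | $O(\ln T)$ |
| Clipped CIRR | none | $O(\ln T)$ |
| CIRR | $C\le\lVert w_t\rVert_1\le P$, $w_{t,i}\ne0$ | linear for arbitrarily large $T$ |
| CIRR | $\lVert w_t\rVert_1\le P$, $\lvert w_{t,i}\rvert\ge C$ | $\Omega(T^{1/3})$ and $O(T^{1/3}(\ln T)^{2/3})$ |

Table 1: Regret for bounded data and comparators. The lower bounds hold in dimension two.

## 3. Problem formulation

At trial $t$ the learner sees $x_t\in\mathbb R^n$, predicts $\hat y_t$, and then sees $y_t\in[-Y,Y]$. Its cumulative loss is $L_T(\mathrm{Learner})=\sum_{t=1}^T(y_t-\hat y_t)^2$. Write

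$$\ell_t(w)=(y_t-w'x_t)^2,\quad L_t(w)=\sum_{s=1}^t\ell_s(w),\quad \Sigma_t=\sum_{s=1}^t x_sx_s',\quad b_t=\sum_{s=1}^t y_sx_s .$$

A prime denotes transposition, $\|z\|_M^2=z'Mz$, and $\succeq$ is the positive semidefinite order.

Fix $a>0$. Positive diagonal matrices $D_0=I,D_1,\dots$, with $D_t$ chosen after trial $t$, define a learner by

$$A_t=aD_{t-1}^{-1}+\Sigma_t,\qquad v_t=A_t^{-1}b_{t-1},\qquad \hat y_t=v_t'x_t,\qquad w_t=A_t^{-1}b_t. \tag{1}$$

CIRR is the choice $w_0=(1,\dots,1)'$ and $D_t=\operatorname{diag}(|w_{t,1}|,\dots,|w_{t,n}|)$. All runs of CIRR considered below have non-zero weights.

Put $f_t(w)=L_t(w)+a\,w'D_{t-1}^{-1}w$ and $h_t=x_t'A_t^{-1}x_t$. Since $f_t(w)=w'A_tw-2b_t'w+\sum_{s\le t}y_s^2$, completing the square gives

$$f_t(w)=f_t(w_t)+\|w-w_t\|_{A_t}^2. \tag{2}$$

Directly from (1),

$$w_t-v_t=y_tA_t^{-1}x_t. \tag{3}$$

Theorem 2 of [1] makes two assertions about CIRR. The first is

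$$L_T(\mathrm{Learner})\le\min_w f_T(w)+Y^2\ln\det(A_T/a). \tag{4}$$

The second assumes that $\|x_t\|_\infty\le R$, $0<C\le\|w_t\|_1\le P$ and $w_{t,i}\neq0$ for all $t,i$. It states that, for $w=w_T$,

$$L_T(\mathrm{Learner})\le L_T(w)+\frac{aP^2}{C}+nY^2\ln\Big(\frac1C+\frac{TR^2}{a}\Big). \tag{5}$$

**Theorem 1.** *CIRR can violate both (4) and (5) while all these hypotheses hold.*

*Proof.* Take $n=1$, $T=2$, $a=24$, $x_1=x_2=1$, $y_1=600$ and $y_2=-597$. By (1),

$$A_1=25,\quad \hat y_1=0,\quad w_1=24,\qquad A_2=3,\quad \hat y_2=200,\quad w_2=1 .$$

The hypotheses hold, also for $w_0$, with $Y=600$, $R=C=1$ and $P=24$. The loss of CIRR is $600^2+797^2=995209$.

Taking $w=0$ shows that the right side of (4) is at most $600^2(2-\ln8)$, which is negative. The right side of (5) is

$$599^2+598^2+24^3+600^2\ln\tfrac{13}{12}\le 716405+13824+30000=760229. \qquad\square$$

**Remark 1.** The example survives the notational variants in [1]. Read literally, its Equation (10) would replace $716405$ by $599^2+621^2=744442$. Its Remark 1 would set $\hat y_1=1$, making the loss $994010$. Neither change restores either bound.

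**Remark 2.** The proof in [1] treats $A_t$ as a rank-one update of $A_{t-1}$. In fact, for $t\ge2$,

$$A_t-A_{t-1}=x_tx_t'+a\,(D_{t-1}^{-1}-D_{t-2}^{-1}),$$

and the last term has a negative entry whenever a weight has grown in magnitude. That proof also uses $\|w_t\|_1\ge C$ as though it bounded each coordinate from below.

## 4. Formulation of clipped CIRR

This section repairs the two faults in Remark 2.

- Lemma 1 is the determinant estimate.
- Theorem 2 proves (4) and (5) for penalties that never weaken.
- Corollary 1 applies it to Algorithm 1.

**Lemma 1.** *Let $M_0=\lambda I$ with $\lambda>0$, and let symmetric matrices $M_t$ satisfy $M_t\succeq M_{t-1}+x_tx_t'$. Then $k_t=x_t'M_t^{-1}x_t<1$ and*

$$\sum_{t=1}^Tk_t\le\ln\det(M_T/\lambda)\le n\ln\frac{\operatorname{tr}M_T}{n\lambda}.$$

*Proof.* We have

$$0<\det M_{t-1}\le\det(M_t-x_tx_t')=(1-k_t)\det M_t\le e^{-k_t}\det M_t .$$

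Take logarithms and sum. The last inequality of the lemma is the arithmetic-geometric mean inequality for the eigenvalues of $M_T$. $\square$

The following algorithm differs from CIRR only in step 3.

> **Algorithm 1: Clipped CIRR**
>
> Choose $a>0$ and $C\in(0,1]$, and set $D_0=I$. For $t=1,2,\dots$:
>
> 1. Read $x_t$ and predict $\hat y_t$ by (1).
> 2. Read $y_t$ and compute $w_t$ by (1).
> 3. Set $(D_t)_{ii}=\min\{(D_{t-1})_{ii},\ \max\{C,|w_{t,i}|\}\}$ for each $i$.

**Theorem 2.** *If $I=D_0\succeq D_1\succeq\dots\succeq D_{T-1}\succ0$, then the learner (1) satisfies (4). If also $\|x_t\|_\infty\le R$ for all $t$ and $D_{T-1}\succeq CI$ with $C>0$, then it satisfies (5) for every $w$ with $\|w\|_1\le P$.*

*Proof.* Set $f_0(w)=a\|w\|_2^2$ and $A_0=aI$. The hypothesis gives $f_t\ge f_{t-1}+\ell_t$ and $A_t\succeq A_{t-1}+x_tx_t'$. Evaluate $f_t$ at $v_t$, using (2) and (3):

$$\min f_{t-1}+(y_t-\hat y_t)^2\;\le\;f_t(v_t)\;=\;\min f_t+y_t^2h_t .$$

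Sum over $t$. Since $\min f_0=0$ and Lemma 1 gives $\sum_t h_t\le\ln\det(A_T/a)$, this proves (4).

For (5), use $\min f_T\le f_T(w)\le L_T(w)+aP^2/C$, and insert $\operatorname{tr}A_T\le n(a/C+TR^2)$ in Lemma 1. $\square$

**Corollary 1.** *Algorithm 1 satisfies (4) on every data sequence. When $\|x_t\|_\infty\le R$, it satisfies (5) for every $w$ with $\|w\|_1\le P$. No assumption on its own weights is needed.*

*Proof.* Step 3 ensures $D_{t-1}\succeq D_t\succeq CI$. $\square$

**Remark 3.** Theorem 2 also covers AAR, where $D_t=I$, and every run of CIRR in which no weight grows in magnitude.

**Remark 4.** For $C>1$, no learner can guarantee (5) for all $R$, $Y$ and $\|w\|_1\le P$. Take $T=1$, $w=0$ and $R$ so small that the logarithm is negative. One of the outcomes $\pm Y$ costs the learner at least $Y^2=L_1(0)$, which contradicts (5) for large $Y$. For $C\le1$, (5) is no better than the bound for AAR. The correction therefore does not recover the advantage over AAR claimed in [1].

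## 5. Analysis of CIRR

We return to the unchanged algorithm and assume the lower bound $C$ for each coordinate. The proof compares two quantities, each of which controls the other:

- the total lag $E$ of the weights behind a constrained LASSO solution;
- their total squared movement $S$.

**Theorem 3.** *Suppose that $\|x_t\|_\infty\le R$, and that the weights of CIRR satisfy $\|w_t\|_1\le P$ and $|w_{t,i}|\ge C>0$ for all $i$ and $0\le t\le T$. Put $B=Y+PR$ and $H=nB^2\ln(1+PT^2R^2/a)$. Then, whenever $\|w\|_1\le P$,*

$$L_T(\mathrm{CIRR})\le L_T(w)+6aP+5H+12\Big(\frac{aP^2}{C}\,H^2\,T\Big)^{1/3}.$$

*Proof.* Let $\lambda=a/(PT)$, $M_t=\lambda I+\Sigma_t$ and $k_t=x_t'M_t^{-1}x_t$. As $D_{t-1}\preceq PI$, we have $A_t\succeq M_t$. Lemma 1 then gives

$$h_t\le k_t<1,\qquad B^2\sum_tk_t\le H. \tag{6}$$

On $K=\{u:\|u\|_1\le P\}$ all residuals are at most $B$ in absolute value, so

$$|\ell_t(u)-\ell_t(\tilde u)|\le2B\,|x_t'(u-\tilde u)|\qquad(u,\tilde u\in K). \tag{7}$$

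Let $u_t$ minimise $G_t(u)=L_t(u)+2a\|u\|_1$ over $K$. Define

$$z_t=u_t-w_t,\qquad E=2B\sum_{t=1}^T|x_t'z_t|,\qquad \sigma_t=\sum_i\frac{(|w_{t,i}|-|w_{t-1,i}|)^2}{|w_{t-1,i}|},\qquad S=\sum_{t=1}^T\sigma_t .$$

*Step 1: the lag controls the regret.* We have $G_t(u_t)\ge G_{t-1}(u_{t-1})+\ell_t(u_t)$ and $G_0(u_0)=0$. Summing and using (7),

$$\sum_t\ell_t(w_t)\le G_T(w)+E\qquad(w\in K). \tag{8}$$

By (3), $y_t-\hat y_t=(y_t-w_t'x_t)+y_th_t$, whose square is at most $\ell_t(w_t)+3B^2h_t$. Hence

$$L_T(\mathrm{CIRR})\le L_T(w)+2aP+3H+E. \tag{9}$$

*Step 2: the lag controls the movement.* Put $\Delta_t=w_t-w_{t-1}$. The definition of $D_{t-1}$ gives

$$f_t(w_{t-1})+a\|w_{t-1}\|_1=G_t(w_{t-1}),\qquad f_t(w_t)+a\|w_{t-1}\|_1=G_t(w_t)+a\sigma_t .$$

Subtracting and using (2),

$$a\sigma_t=G_{t-1}(w_{t-1})-G_t(w_t)+\ell_t(w_{t-1})-\|\Delta_t\|_{A_t}^2 .$$

By (7) and the Cauchy-Schwarz inequality,

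$$\ell_t(w_{t-1})-\ell_t(w_t)\le2B\sqrt{h_t}\,\|\Delta_t\|_{A_t}\le B^2h_t+\|\Delta_t\|_{A_t}^2 .$$

Substitute this and sum. Using $G_0(w_0)\le2aP$, (6), and (8) with $w=w_T$, we obtain

$$aS\le2aP+H+E. \tag{10}$$

*Step 3: the movement controls the lag.* Since $w_t$ minimises $f_t$, we have $\nabla L_t(w_t)=-2aD_{t-1}^{-1}w_t$. Also $|u_{t,i}|-|w_{t,i}|\ge\operatorname{sgn}(w_{t,i})z_{t,i}$. Expanding $L_t$ about $w_t\in K$ gives

$$0\ge G_t(u_t)-G_t(w_t)\ge z_t'\Sigma_tz_t+2a\sum_i\Big(1-\frac{|w_{t,i}|}{|w_{t-1,i}|}\Big)\operatorname{sgn}(w_{t,i})\,z_{t,i}.$$

Each bracket has absolute value at most $\sqrt{\sigma_t/C}$, and $\|z_t\|_1\le2P$. Thus

$$\|z_t\|_{M_t}^2\le4\lambda P^2+4aP\sqrt{\sigma_t/C}.$$

Now $|x_t'z_t|\le\sqrt{k_t}\,\|z_t\|_{M_t}$ and $\sum_t\sqrt{\sigma_t}\le\sqrt{TS}$. With (6) and the Cauchy-Schwarz inequality, these give

$$E^2\le4H\sum_t\|z_t\|_{M_t}^2\le16aPH\big(1+\sqrt{TS/C}\big). \tag{11}$$

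*Step 4: solving for $E$.* Put $Q=2aP+H$, so that $Q^2\ge8aPH$. If $E>2Q$, then $16aPH\le E^2/2$, and (10) gives $aS\le3E/2$. In that case (11) yields

$$E^2\le32aPH\sqrt{\frac{3TE}{2aC}},\qquad\text{that is,}\qquad E^3\le1536\,\frac{aP^2}{C}H^2T .$$

In either case $E\le2Q+12(aP^2H^2T/C)^{1/3}$. Insert this in (9). $\square$

## 6. Synthetic data

Two constructions show that the failure in Theorem 1 is not a matter of constants. Both are analysed exactly. Both use $n=2$, $a=R=1$ and $Y=3$.

### A weight that recovers slowly

**Theorem 4.** *For arbitrarily large $T$ there are data on which CIRR has non-zero weights with $1\le\|w_t\|_1\le4$ for $0\le t\le T$, and*

$$L_T(\mathrm{CIRR})\ge\frac{T-4}{4},\qquad L_T(w_T)\le14 .$$

*Proof.* Let $0<\varepsilon\le1$. Take

$$x_1=(1,1)',\ y_1=3;\qquad x_2=(1,-1)',\ y_2=3-\varepsilon;\qquad x_t=(0,1)',\ y_t=1\quad(t\ge3).$$

Then $w_1=(1,1)'$. For $t\ge2$ we have $\Sigma_t=\operatorname{diag}(2,t)$ and $b_t=(6-\varepsilon,\ t-2+\varepsilon)'$. So $w_t=(p_t,q_t)'$ obeys

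$$p_t=\frac{6-\varepsilon}{2+1/p_{t-1}},\qquad q_t=\frac{t-2+\varepsilon}{t+1/q_{t-1}} .$$

By induction $1\le p_t\le3$ and $0<q_t\le1$, which gives the conditions on the weights.

If $t\ge10$ and $q_{t-1}\le1/2$, then $q_t/q_{t-1}\ge(t-2)/(t/2+1)\ge4/3$. Hence there is a least $\tau\ge2$ with $q_\tau>1/2$. Since $q_2=\varepsilon/3$ and $q_t\le tq_{t-1}$, we have $\tau\ge3$ and $\varepsilon\,\tau!>1/2$. Thus $T=\tau+1$ tends to infinity as $\varepsilon\to0$.

For each of the $T-4$ trials with $3\le t<\tau$,

$$\hat y_t=\frac{t-3+\varepsilon}{t+1/q_{t-1}}<q_t\le\frac12,$$

so CIRR loses at least $1/4$. On the other hand, $q_{T-1}>1/2$ implies $1-q_T\le4/(T+2)$. Therefore

$$L_T(w_T)\le2^2+3^2+\frac{16(T-2)}{(T+2)^2}\le14. \qquad\square$$

**Remark 5.** OSLOG, the second algorithm of [1], has the same weights and predicts $w_{t-1}'x_t$. On these $T-4$ trials its prediction is $q_{t-1}\le1/2$, so its logarithmic bound [1, Equation (33)] fails as well.

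### Weights that oscillate

**Theorem 5.** *For every sufficiently large $T$ there are data on which CIRR has $\|w_t\|_1=2$ and $w_{t,i}\ge1/2$ for all $i$ and $0\le t\le T$, and*

$$L_T(\mathrm{CIRR})\ge L_T(w_T)+T^{1/3}/13 .$$

*Proof.* We prescribe the weights and then find data that produce them. Let $T\ge4$ and $\omega=(2T)^{-1/3}\le1/2$. Put $\theta_0=0$ and

$$\theta_t=\tfrac14\big(1-\cos(\omega(t-1))\big)\quad(t\ge1),\qquad w_t=(1+\theta_t,\ 1-\theta_t)' .$$

These weights satisfy the stated conditions. Write $D_t=\operatorname{diag}(w_t)$ and

$$\delta_t=\theta_t-\theta_{t-1},\qquad \Delta_t=w_t-w_{t-1}=\delta_t(1,-1)',\qquad g_t=D_{t-1}^{-1}w_t=(1,1)'+D_{t-1}^{-1}\Delta_t .$$

We have $\delta_1=0$, $|\delta_t|\le\omega/4$ and, for $t\ge2$, $|\delta_t-\delta_{t-1}|\le\omega^2/4$. All coordinates of the weights are at least $1/2$, so for $t\ge2$

$$\|\Delta_t\|_1\le\frac\omega2,\qquad \|g_t-g_{t-1}\|_\infty\le2|\delta_t-\delta_{t-1}|+4\delta_{t-1}^2\le\frac34\omega^2. \tag{12}$$

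*The data.* Define recursively

$$x_1=(1,1)',\qquad x_t=g_t-g_{t-1}+\Sigma_{t-1}\Delta_t\quad(t\ge2),\qquad y_t=1+w_t'x_t\quad(t\ge1).$$

Then $b_1-\Sigma_1w_1=g_1$, and inductively

$$b_t-\Sigma_tw_t=g_{t-1}-\Sigma_{t-1}\Delta_t+x_t=g_t .$$

This says $A_tw_t=b_t$, so CIRR produces the prescribed weights. It also says $\nabla L_t(w_t)=-2g_t$.

Next, $\|x_t\|_\infty\le\omega^2$ for $2\le t\le T$. Indeed, suppose this holds for the indices $2,\dots,t-1$. Since $x_1'\Delta_t=0$,

$$\|\Sigma_{t-1}\Delta_t\|_\infty\le T\omega^4\cdot\frac\omega2=\frac{\omega^2}4, \tag{13}$$

and (12) completes the induction. Hence $y_1=3$ and $y_t\in[1/2,3/2]$ for $2\le t\le T$, so the data respect $R=1$ and $Y=3$.

*The losses.* By (3), $y_t-\hat y_t=1+y_th_t\ge1$, so $L_T(\mathrm{CIRR})\ge T$.

For the comparator, note that $\ell_t(w_t)=1$ and

$$g_t'\Delta_t=\delta_t^2\Big(\frac1{1+\theta_{t-1}}+\frac1{1-\theta_{t-1}}\Big)\ge2\delta_t^2 .$$

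For $t\ge2$, expand $L_{t-1}$ about $w_{t-1}$ and use (12) and (13):

$$L_t(w_t)-L_{t-1}(w_{t-1})=1-2g_{t-1}'\Delta_t+\Delta_t'\Sigma_{t-1}\Delta_t\le1-4\delta_t^2+\omega^3 .$$

Since $L_1(w_1)=1$ and $T\omega^3=1/2$, summing gives $L_T(w_T)\le T+\frac12-4\sum_{t=2}^T\delta_t^2$. Finally,

$$4\sum_{t=2}^T\delta_t^2=\sin^2\frac\omega2\,\sum_{t=2}^T\sin^2\big(\omega(t-\tfrac32)\big)=\sin^2\frac\omega2\,\Big(\frac{T-1}2-\frac{\sin(2(T-1)\omega)}{4\sin\omega}\Big).$$

As $T\to\infty$, this is asymptotic to $T\omega^2/8=T^{1/3}/2^{11/3}$, and $2^{11/3}<13$. $\square$

On these data the right sides of (4) and (5) are at most $L_T(w_T)+O(\ln T)$. Reading the hypothesis of [1] coordinate by coordinate therefore rescues neither inequality.

## 7. Conclusions

The logarithmic guarantee published for CIRR is false, and no change of constants repairs it. Its two inequalities do hold when the penalty is bounded and never weakens. They then follow from one completed square and one determinant estimate, and clipping enforces the required conditions.

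For the original algorithm, a lower bound on every weight gives worst-case regret of order $T^{1/3}$, up to a factor $(\ln T)^{2/3}$. Whether that factor is needed is left open.
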